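# Node-wise Inference in Sparse Directed Networks with a Differentially Private Bi-degree Sequence

Claude

*Autonomous unpublished manuscript*

**Abstract.** When the bi-degree sequence of a directed network is released with Laplace noise, the known limit theorems for the $p_0$ model require every degree to be large compared with the noise. In a sparse network this fails, and the usual estimator does not exist. We continue the moment equations analytically to negative odds and remove the bias of the solution. Under bounded odds and one aggregate condition, the estimator for a node has an explicit limit law as soon as its expected degree $\mu$ satisfies $\min(1,\epsilon)\mu\to\infty$, where $\epsilon$ is the privacy parameter. No edge differentially private procedure is consistent under a weaker condition on that node. The average degree may be bounded, and the noise may exceed almost all degrees by a power of the network size. The rate is optimal for each node. If also $\epsilon^2\mu\to\infty$, the limit is normal with the non-private variance.

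## 1 Introduction

The edges of a social network often record confidential relationships, and even the degrees can disclose them. Differential privacy [Dwork et al. (2006)] limits such disclosure, and a standard way to achieve it is to add Laplace noise to the degrees [e.g., Hay et al. (2009); Karwa and Slavković (2016)]. Inference must then be based on the noisy sequence.

For directed networks, Yan (2021) studied this problem in the $p_0$ model, building on Yan, Leng and Zhu (2016). Let $\theta^*$ be the true parameter of a network with $n$ nodes. Yan proved that the moment estimator is uniformly consistent if
$$(1+4/\epsilon)e^{12\|\theta^*\|_\infty}=o\{(n/\log n)^{1/2}\}.\tag{1}$$
He proved asymptotic normality when $(1+4/\epsilon)^2e^{18\|\theta^*\|_\infty}=o\{(n/\log n)^{1/2}\}$, in two noise regimes. Both keep $\epsilon$ away from zero, and the second produces an additional variance term. The normality condition forces every expected degree to be at least of order $n^{17/18}$.

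These theorems have been extended to weighted edges, other link functions and covariates [Wang et al. (2020); Pan, Hu and Li (2022); Luo, Qin and Xu (2023)]. Chang et al. (2024) and Sun, Yan and Jiang (2025) treat releases that perturb individual edges. Mandal and Nandy (2026) study minimax mean squared errors for private $\beta$-models with bounded parameters.

The limit theorems for noisy degrees all pass through uniform consistency of the whole parameter vector. This is a serious restriction, because one nonpositive noisy degree leaves the moment equations without a solution. In the message network analyzed by Yan (2021), only 696 of 1899 nodes were kept, and the estimate still failed to exist in 54.9% of the releases at $\epsilon=2$. Yan left this difficulty as an open problem.

The closest result that avoids uniform consistency is non-private. Feng et al. (2026) estimate a single parameter of the undirected $\beta$-model consistently whenever that node's expected degree diverges, and obtain normality under a slightly stronger condition. They assume that all edge probabilities tend to zero, and they use subgraph counts, which a degree release does not provide.

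In this paper we keep Yan's release and impose no lower bound on the degrees of the other nodes. There are three contributions. First, we show that the moment equations, written in terms of odds, have a distinguished solution even when many noisy degrees are negative. It is uniformly consistent on the nodes of large degree. Second, we derive the limit law of a bias-corrected solution for every node with $\min(1,\epsilon)\mu\to\infty$. The law moves from normal to Laplace as the noise grows, and Yan's additional variance term is reduced by a factor $2n-1$. Third, we show that the condition on the node and the rate are optimal among all edge differentially private procedures.

Our coordinates are suggested by the product approximation to edge probabilities of Chung and Lu (2002) and Perry and Wolfe (2012). Inverting a bias operator by a finite Neumann series is the idea behind the iterated bootstrap [Hall and Martin (1988); Jiao and Han (2020); Koltchinskii and Zhilova (2021)]. We have to carry it out at fitted values that are not probabilities.

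Section 2 describes the release and the estimator. Section 3 gives the main results. Section 4 gives the lower bound and covers the remaining part of the range (1). Section 5 is a discussion, and the proofs are in the Appendix.

## 2 Estimation from the released bi-degrees

Let $G_n$ be a simple directed graph on $n\ge3$ nodes. Write its bi-degree sequence as $d\in\mathbb R^{2n}$, where $d_i$ is the out-degree of node $i$ and $d_{n+j}$ is the in-degree of node $j$. We call $\{1,\dots,n\}$ and $\{n+1,\dots,2n\}$ the two *sides*. A *pair* is a set $e=\{i,n+j\}$, and it is *diagonal* if $i=j$. Let $a_e$ indicate the edge $i\to j$. Let $\mathbf 1_u$ be the $u$th unit vector, and put $b_e=\mathbf 1_i+\mathbf 1_{n+j}$. Then $d=\sum_ea_eb_e$.

### 2.1 The differentially private bi-degree sequence

A mechanism is $\epsilon$-edge differentially private if changing one edge multiplies the probability of any set of outputs by at most $e^\epsilon$. As in Yan (2021), we observe
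$$z=d+\zeta,\qquad \mathbb P(\zeta_u=x)\propto e^{-\epsilon|x|/2},\quad x\in\mathbb Z,$$
with independent $\zeta_u$. This release, and every function of it, is $\epsilon$-edge differentially private. Both $\epsilon$ and $\theta^*$ may depend on $n$. The noise satisfies
$$\sigma^2:=\operatorname{Var}\zeta_u=\frac1{2\sinh^2(\epsilon/4)}\le\frac8{\epsilon^2},\qquad \mathbb Ee^{s\zeta_u}=\frac1{1-\sigma^2(\cosh s-1)}\quad(|\operatorname{Re}s|<\epsilon/2).\tag{2}$$

### 2.2 The $p_0$ model in terms of odds

In the $p_0$ model the edges are independent, and $i\to j$ has odds $e^{\alpha_i+\beta_j}$. We set $\beta_n=0$ and $\theta=(\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{n-1})^\top$.

Let $\mathcal H$ be the space of vectors whose sums over the two sides agree, let $\Pi$ be the orthogonal projection onto $\mathcal H$, and put $T(y)=\frac12\sum_uy_u$. The formulas
$$m_i=\sum_{j=1}^ne^{\alpha_i+\beta_j},\qquad m_{n+j}=\sum_{i=1}^ne^{\alpha_i+\beta_j}$$
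identify the parameters with the positive vectors $m\in\mathcal H$. For a pair $e=\{u,w\}$, define
$$o_e(m)=\frac{m_um_w}{T(m)},\qquad p_e(m)=\frac{o_e(m)}{1+o_e(m)},\qquad \mu(m)=\sum_ep_e(m)b_e,$$
except that $p_e=0$ for diagonal pairs. For positive $m$, these are the odds, the edge probabilities and the expected bi-degrees. They are rational functions, so they remain meaningful when some $m_u$ are negative.

For $u\ne w$, define the *contrast*
$$\psi_{uw}(m)=\begin{cases}\log\{m_um_w/T(m)\},&u,w\text{ on opposite sides},\\ \log(m_u/m_w),&u,w\text{ on the same side}.\end{cases}$$
The contrasts are the quantities $\alpha_i+\beta_j$, $\alpha_i-\alpha_j$ and $\beta_i-\beta_j$. In particular, $\theta_u=\psi_{u,2n}(m)$.

### 2.3 Estimation based on the continued equations

Put $\ell=\lceil\log n\rceil$ and $\tau=(1+1/\epsilon)\ell^8$.

**Algorithm 1.**

1. Set $\tilde z=\Pi z$.
2. If $\tilde z$ is positive, set $z^\circ=\tilde z$. Otherwise choose any positive $z^\circ\in\mathcal H$ satisfying the linear inequalities
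$$|z_u^\circ-\tilde z_u|\le(z_u^\circ+\tau)/\ell\ \text{ for all }u,\qquad |T(z^\circ)-T(\tilde z)|\le T(z^\circ)/\ell.$$
3. Find the positive solution of $\mu(m)=z^\circ$. These are the ordinary likelihood equations, so there is at most one.
4. Move the right-hand side along the segment from $z^\circ$ to $\tilde z$. Follow the solution continuously through points with nonsingular Jacobian, and return the endpoint $\hat m$.

We say that $\hat m$ exists if all four steps can be completed.

We next correct the bias. Let $\Phi$ be the local inverse of $\mu$ with $\Phi(\tilde z)=\hat m$. For functions on $\mathcal H$, write $\partial_y$ for the derivative in direction $y$, and abbreviate $\partial_e=\partial_{b_e}$ and $\partial_u=\partial_{\Pi\mathbf 1_u}$. Let $c_k(p)$ be the $k$th Bernoulli cumulant, which is a polynomial in $p$, and let $c_k^\zeta$ be the $k$th cumulant of $\zeta_u$. For an order $J\in\{1,\dots,\ell\}$, define
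$$\mathcal L(x)=\sum_{k=2}^J\frac1{k!}\Big\{\sum_ec_k\big(p_e(\Phi(x))\big)\partial_e^k+c_k^\zeta\sum_u\partial_u^k\Big\},\qquad (\mathcal BF)(x)=[\exp\mathcal L(x)-1]_J\,F(x).$$
The coefficients of $\mathcal L(x)$ are held fixed when the exponential is expanded, and $[\cdot]_J$ discards derivatives of order above $J$. Thus $\mathcal BF$ is the Taylor approximation to the bias of $F(\tilde z)$. The corrected estimator is
$$\check m=\sum_{j=0}^J\big((-\mathcal B)^j\Phi\big)(\tilde z),\qquad \check\theta_u=\psi_{u,2n}(\check m).$$
It depends on finitely many derivatives of $\Phi$ at $\tilde z$, which are obtained by implicit differentiation. For $J=1$ it equals $\hat m$.

## 3 Asymptotic properties of the estimator

A star denotes a true value. Put
$$M=T(m^*),\qquad \Delta=\max\{\sqrt M,\ \max_um_u^*\},\qquad \Lambda=\frac M{\sqrt{n\Delta}}.$$
We use two conditions.

**(C1)** There is a constant $K\ge1$ with $e^{\alpha_i^*+\beta_j^*}\le K$ for all $i,j$.

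**(C2)** $\Lambda\ge(1+1/\epsilon)\ell^8$.

Neither condition bounds any individual degree from below. Let $v_u=\operatorname{Var}d_u$. Under (C1) and (C2), the numbers $v_u$, $\mu_u^*=\mathbb Ed_u$ and $m_u^*$ have the same order, and $M$ has the order of the expected number of edges.

**Remark 1.** Given (C1), condition (C2) holds for large $n$ in each of the following cases, where $C$ is a large constant.

- The average expected degree is at least $C(1+1/\epsilon)\ell^8$. For bounded $\theta^*$, this allows $\epsilon$ down to order $\ell^8/n$.
- The parameter $\epsilon$ is fixed, the average expected degree is bounded away from zero, and the largest expected degree is $o(M/\ell^{16})$.
- The average expected degree has order one, the largest is $O(\sqrt n)$, and $\epsilon\ge C\ell^8n^{-1/4}$. Here the noise can exceed a typical degree by a factor of almost $n^{1/4}$.

The idea of the proofs is as follows. The logarithm has a singularity at degree zero, but the inverse of $\mu$ does not. The inverse is analytic on a region in which each degree can move by a fixed fraction of $\mu_u^*+\Lambda$, provided that the total moves by a small fraction of $M$. Condition (C2) places $\tilde z$ well inside this region.

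Let $\hat v_u=\sum_{e\ni u}p_e(\hat m)\{1-p_e(\hat m)\}$, and put $\rho=\ell\{\Lambda^{-1/2}+(\epsilon\Lambda)^{-1}\}$. Under (C2), $\rho\le2\ell^{-3}$.

**Theorem 1.** *Assume (C1) and (C2). With probability tending to one, $\hat m$ exists and does not depend on the choice of $z^\circ$. Uniformly in $u$,*
$$\frac{\hat m_u}{m_u^*}=\frac{\tilde z_u}{\mu_u^*}\{1+O_p(\rho)\},\qquad \frac{\hat v_u}{v_u}=\frac{\tilde z_u}{\mu_u^*}\{1+O_p(\rho)\},\qquad \frac{T(\hat m)}M=1+O_p(\rho).$$
*Let $U$ be a set of coordinates and $\mu_U=\min_{u\in U}\mu_u^*$. If $\min(1,\epsilon)\mu_U/\log n\to\infty$, then*
$$\max_{u\ne w\in U}|\psi_{uw}(\hat m)-\psi_{uw}(m^*)|=O_p\Big(\sqrt{\frac{\log n}{\mu_U}}+\frac{\log n}{\epsilon\mu_U}+\rho\Big)=o_p(1).$$

**Remark 2.** Suppose that $\min(1,\epsilon)\mu_i^*\le C$ for a diverging number of indices $i\le n$. The corresponding events $\{z_i\le0\}$ are independent, and their probabilities are bounded away from zero. Yan's estimator then exists with probability tending to zero, whereas Theorem 1 still applies.

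To state the limit law, put
$$W_u=\frac{z_u-\mu_u^*}{v_u},\qquad s_u^2=\operatorname{Var}W_u=\frac1{v_u}+\frac{\sigma^2}{v_u^2}.$$
The coordinates below may depend on $n$. Under (C1) and (C2), $s_u\to0$ if and only if $\min(1,\epsilon)\mu_u^*\to\infty$.

**Theorem 2.** *Assume (C1) and (C2), and take $J=\ell$.*

*(i) If $s_u\to0$, then $\log(\check m_u/m_u^*)=W_u+o_p(s_u)$ and $\log\{T(\check m)/M\}=o_p(s_u)$. Hence, if also $s_w\to0$,*
$$\psi_{uw}(\check m)-\psi_{uw}(m^*)=W_u\pm W_w+o_p(s_u+s_w),\tag{3}$$
*with the plus sign for opposite sides and the minus sign for the same side.*

*(ii) Take a fixed number of distinct coordinates with $s_u\to0$ and $\sigma^2/(v_u+\sigma^2)\to\pi_u$. Then, jointly,*
$$W_u/s_u\ \Rightarrow\ \sqrt{1-\pi_u}\,Z_u+\sqrt{\pi_u}\,Y_u,$$
*where the $Z_u$ are standard normal, the $Y_u$ are centered Laplace with variance one, and all are independent.*

*(iii) Fix $k$. If $v_u\to\infty$ and $\epsilon^2v_u\to\infty$ for $u\in\{1,\dots,k,2n\}$, then the first $k$ elements of $\check\theta-\theta^*$ are asymptotically normal with mean zero and covariance matrix $(\delta_{ij}/v_i+1/v_{2n})_{i,j\le k}$.*

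**Remark 3.** The matrix in (iii) is the non-private covariance of Yan, Leng and Zhu (2016). In general, the noise contributes $\sigma^2/v_{2n}^2$ to the variance shared by all coordinates, compared with $(2n-1)\sigma^2/v_{2n}^2$ in Yan (2021). The reduction comes from Step 1, which spreads the imbalance between the two noisy totals over all coordinates. Theorem 1 gives $\hat v_u/v_u\to1$ in probability whenever $s_u\to0$. Since $\sigma$ is known, (3) yields confidence intervals in every regime.

**Remark 4.** For a general order $J$, the proof gives (i) with the further error
$$O\{(1+\Lambda/v_u)(CJ^2\rho)^{J+1}\}.$$
If $\Lambda\ge(1+1/\epsilon)n^c$ for some $c>0$, any fixed $J\ge2/c$ therefore suffices, and the correction has polynomially many terms. No correction is needed for a coordinate with $v_u/\ell^4\to\infty$ and $\rho^2=o(s_u)$.

## 4 Optimality and the case of unbounded odds

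The next theorem shows that the condition $s_u\to0$ and the rate $s_u$ cannot be improved, even by a curator who uses the whole graph. It follows from the standard coupling form of Le Cam's method [e.g., Acharya, Sun and Zhang (2021)].

**Theorem 3.** *Let $\theta^*$ be arbitrary and put $t=\min(1,s_u)/18$. Let $\theta'$ be the model obtained by lowering the $\alpha$ or $\beta$ of coordinate $u$ by $t$. Every $\epsilon$-edge differentially private estimator $\hat\psi$ of $\psi_{uw}$ satisfies*
$$\max_{\theta\in\{\theta^*,\theta'\}}\mathbb P_\theta\big(|\hat\psi-\psi_{uw}|\ge t/2\big)\ge1/4.$$

Condition (1) allows the odds to grow slowly, which (C1) excludes. The following result shows that no part of that range is lost. We have not optimized its exponent.

**Theorem 4.** *Let $L=\|\theta^*\|_\infty$. In place of (C1) and (C2), assume*
$$\ell^3e^{6L}\{n^{-1/2}+(\epsilon n)^{-1}\}\to0,$$
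*which is implied by (1). Then, with probability tending to one, $\hat m$ exists and is positive. The corresponding parameter satisfies*
$$\|\hat\theta-\theta^*\|_\infty=O_p\Big(e^L\sqrt{\frac{\log n}n}+\frac{e^{2L}\log n}{\epsilon n}\Big).$$
*Moreover, $\max_us_u\to0$, the expansion (3) holds for $\hat m$, and Theorem 2(ii) applies.*

## 5 Discussion

We have shown that, under (C1) and (C2), whether a node's parameter can be estimated from the private bi-degrees depends only on that node's own degree. Nodes whose degrees are lost in the noise need not be removed. Their fitted values are individually uninformative, but they enter the equations of the other nodes through sums in which the noise averages out.

Several questions remain. We do not claim that (C2) is necessary, and its power of $\log n$ is chosen for convenience. When the noise dominates, Theorem 3 gives optimality of the rate and not of the constant. We do not know whether the correction of order $\ell$ can be computed in polynomial time, and we have not examined finite-sample performance. It would also be useful to have a node-wise theory that allows edge probabilities near one.

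## Appendix: Proofs

Throughout, $n$ is large and
$$\xi=\tilde z-\mu^*=\sum_e(a_e-p_e^*)b_e+\Pi\zeta.$$
In A.1–A.4 we assume (C1) and (C2), and allow vectors in $\mathcal H$ to be complex. The constants $c,C>0$ depend only on $K$. A quantity is *negligible* if it is $O(n^{-A})$ for every $A$. An example is $(C/\ell)^\ell$.

### A.1 Preliminaries

Since $\sqrt M\le\Delta\le Kn$ and $n\Lambda^2\Delta=M^2$,
$$M\le Kn^2,\qquad \Lambda\Delta\le CM,\qquad \Lambda\le C\sqrt M,\qquad n\Lambda^2\le M^{3/2}.\tag{A.1}$$
In particular $\max_um_u^*/M\le C/\Lambda\to0$. For a non-diagonal pair, $o_e^*/(1+K)^2\le p_e^*(1-p_e^*)\le p_e^*\le o_e^*$. Hence
$$cm_u^*\le v_u\le\mu_u^*\le m_u^*.$$

Put $\bar m_u=m_u^*+\Lambda\le C\Delta$, and $\bar o_e=\bar m_u\bar m_w/M$ for $e=\{u,w\}$. Let $q_e=\bar o_e$ for diagonal pairs and $q_e=\bar o_e^2$ otherwise. We claim that
$$\bar o_e\le C,\qquad \sum_{e\ni u}q_e\le C\bar m_u,\qquad \sum_eq_e\le CM.\tag{A.2}$$
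First, $\bar o_e\le K+C\Lambda\Delta/M\le C$. Next, summing over the side opposite to $u$,
$$\sum_w\bar o_{uw}^2\le2\bar m_u\Big\{\sum_w\bar o_{uw}\frac{m_w^*}M+\frac{\bar m_un\Lambda^2}{M^2}\Big\}\le C\bar m_u.$$
Let $Q_\pm\le\Delta M$ be the sums of $(m_u^*)^2$ over the two sides. Each of $Q_+Q_-=M^2\sum_e(o_e^*)^2$, $Q_\pm n\Lambda^2$ and $(n\Lambda^2)^2$ is at most $KM^3$. Therefore
$$\sum_e\bar o_e^2\le4(Q_++n\Lambda^2)(Q_-+n\Lambda^2)/M^2\le CM.$$
The diagonal pairs add at most $C$ to the sum at $u$, and at most $\sum_u\bar m_u^2/M\le C\Delta\le CM$ to the total. This proves (A.2).

We use two norms on $\mathcal H$:
$$\|y\|=\max\Big\{\max_u\frac{|y_u|}{\bar m_u},\ \frac{|T(y)|}M\Big\},\qquad N(y)=|y_a|+\gamma\|y\|_1.$$
Here $a$ is any coordinate and $\gamma_a\le\gamma\le1$, where $\gamma_a=\bar m_a/M+1/n$. All constants are uniform in $a$ and $\gamma$.

Put $f_{k,e}(m)=c_k(p_e(m))-o_e(m)$. For $e=\{u,w\}$, put
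$$\omega_e(y)=|y_u|/\bar m_u+|y_w|/\bar m_w+|T(y)|/M.$$
There is a constant $c_0>0$ such that, for $\|m-m^*\|\le c_0$ and $k\ge1$,
$$|f_{k,e}(m)|\le k!\,C^kq_e,\qquad |\partial_yf_{k,e}(m)|\le k!\,C^kq_e\,\omega_e(y).\tag{A.3}$$
Indeed, on this ball $|o_e-o_e^*|\le1/4$, $|o_e|\le2\bar o_e$ and $|\partial_yo_e|\le C\bar o_e\omega_e(y)$. This settles the diagonal pairs, for which $f_{k,e}=-o_e$. For the other pairs, $f_{k,e}$ is the $k$th derivative at $s=0$ of
$$\log\Big\{1+\frac o{1+o}(e^s-1)\Big\}-o(e^s-1),\qquad o=o_e.$$
This function is holomorphic and bounded for $|s|\le c$ and $o$ within distance $1/2$ of $[0,K]$, and it vanishes to second order at $o=0$. By Cauchy's estimates, $|f_{k,e}|\le k!\,C^k|o_e|^2$, and the derivative of $f_{k,e}$ in $o$ is at most $k!\,C^k|o_e|$. This proves (A.3).

By (A.2) and $q_e\le C\bar o_e$,
$$\sum_eq_e\omega_e(y)\le C\|y\|_1,\qquad \sum_{e\ni a}q_e\omega_e(y)\le C|y_a|+C\bar m_a\|y\|_1/M.$$
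Since $N(b_e)=1\{a\in e\}+2\gamma$, it follows that
$$\sum_eq_e\,\omega_e(y)N(b_e)\le CN(y).\tag{A.4}$$

Write $\mathbb B_R=\{x\in\mathcal H:\|x-\mu^*\|<R\}$.

**Lemma 1.** *For a constant $r\in(0,1)$, the map $\mu$ has a holomorphic inverse $\Phi$ on $\mathbb B_r$, with values in the ball $\|m-m^*\|\le c_0$. It maps real vectors to real vectors and positive vectors to positive vectors. For $x\in\mathbb B_r$ and $y\in\mathcal H$, we have $\|\Phi(x)-m^*\|\le C\|x-\mu^*\|$ and*
$$\Big|\partial_y\Phi_a(\mu^*)-\frac{m_a^*}{v_a}y_a\Big|\le C\frac{m_a^*}M\|y\|_1,\tag{A.5}$$
$$N\big(\partial_y\Phi(x)\big)\le CN(y),\qquad N\big(\partial_y\Phi(x)-\partial_y\Phi(\mu^*)\big)\le C\|x-\mu^*\|N(y).\tag{A.6}$$

*Proof.* Since $\sum_eo_e(m)b_e=m$, we have $\mu(m)=m+\sum_ef_{1,e}(m)b_e$. By (A.2)–(A.4), the derivative $D\mu(m)$ is bounded in the operator norms of both $\|\cdot\|$ and $N$ when $\|m-m^*\|\le c_0$. By Schwarz's lemma, it differs from $D_0=D\mu(m^*)$ by at most $C\|m-m^*\|$ in both norms.

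We next invert $D_0$. Suppose that $D_0\dot m=y$. Put
$$h_u=\frac{\dot m_u}{m_u^*}-\frac{T(\dot m)}{2M},\qquad g_u=\frac{y_u}{v_u},\qquad Y=\frac{\|y\|_1}M.$$
Let $P$ be the stochastic matrix with $P_{uw}=p_e^*(1-p_e^*)/v_u$ for pairs $e=\{u,w\}$, and with zeros elsewhere. Differentiating $\mu$ gives $h+Ph=g$. So $\bar h=Ph$ satisfies $\bar h+P\bar h=Pg$.

For non-diagonal pairs, $cm_w^*/M\le P_{uw}\le Cm_w^*/M$. Thus $\|Pg\|_\infty\le CY$, and any two rows of $P$ on the same side share mass at least $c$. If $D$ is the larger of the diameters of $\bar h$ on the two sides, then $D\le CY+(1-c)D$. Hence $D\le CY$.

Let $\bar h_\pm$ be the means of $\bar h$ over the two sides, with weights $m_u^*/M$. The equation for $\bar h$ gives $|\bar h_++\bar h_-|\le CY$. Both weighted means of $h=g-\bar h$ equal $T(\dot m)/(2M)$, and those of $g$ are $O(Y)$. So $|\bar h_+-\bar h_-|\le CY$ as well. Consequently $\|\bar h\|_\infty+|T(\dot m)|/M\le CY$, and
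$$|\dot m_u-m_u^*y_u/v_u|\le Cm_u^*Y\quad\text{for all }u.\tag{A.7}$$
Therefore $D_0$ is invertible. Summing (A.7) gives $\|\dot m\|_1\le C\|y\|_1$, and so $D_0^{-1}$ is bounded in $N$.

For the norm $\|\cdot\|$, write $D_0^{-1}y=y+D_0^{-1}y'$, where $y'=-\sum_e\partial_yf_{1,e}(m^*)b_e$. By (A.2) and (A.3), $|y_u'|\le C\bar m_u\|y\|$ and $\|y'\|_1\le CM\|y\|$. Applying (A.7) to $y'$ gives $\|D_0^{-1}y\|\le C\|y\|$.

It follows that, for small $r$ and $x\in\mathbb B_r$, the map $m\mapsto m+D_0^{-1}\{x-\mu(m)\}$ contracts a ball of small constant radius around $m^*$ into itself, with factor $1/2$. Its iterates from $m^*$ are holomorphic in $x$, are real for real $x$, and converge uniformly. Their limit $\Phi$ satisfies $\|\Phi(x)-m^*\|\le C\|x-\mu^*\|$. Now (A.5) is (A.7), and (A.6) follows from the Neumann series for $D\mu(\Phi(x))^{-1}$.

Finally, $\Phi_u(x)=0$ implies $x_u=0$. Hence no coordinate of $\Phi$ changes sign on the segment from $\mu^*$ to a positive $x$. ∎

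We write $\|\cdot\|_{\psi_1}$ for the sub-exponential norm. For independent centered variables, Bernstein's inequalities [Vershynin (2018), Theorems 2.8.1 and 2.8.4] imply that $\|\sum X_i\|_{\psi_1}$ is at most a constant times each of
$$\Big(\sum\|X_i\|_{\psi_1}^2\Big)^{1/2}\qquad\text{and}\qquad\Big(\sum\mathbb E|X_i|^2\Big)^{1/2}+\max_i\|X_i\|_{L^\infty}.$$

**Lemma 2.** *Let $X_e$ and $X_u$ be independent centered complex variables with $|X_e|\le C$, $\mathbb E|X_e|^2\le q_e+o_e^*$ and $\|X_u\|_{\psi_1}\le C(\bar m_u^{1/2}+1/\epsilon)$. Then*
$$\mathbb E\Big\|\sum_eX_eb_e+\sum_uX_u\Pi\mathbf 1_u\Big\|^k\le(C\rho)^k,\qquad 1\le k\le2\ell.$$

*Proof.* Put $S=(M+n\Lambda+n/\epsilon^2)^{1/2}$. By (A.2) and $M\le Kn^2$, coordinate $u$ of the sum has $\psi_1$-norm at most
$$C(\bar m_u^{1/2}+1/\epsilon+S/n)\le C\bar m_u\rho/\ell.$$
Its total $T$ has $\psi_1$-norm at most $CS\le CM\rho/\ell$, because $M\ge\Lambda\sqrt n$. So each of the $2n+1$ terms defining the norm has $L^{2\ell}$-norm at most $C\rho$. The lemma follows since $(2n+1)^{1/(2\ell)}\le C$. ∎

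Lemma 2 applies to $\xi$. Thus $\|\xi\|=O_p(\rho)$, and the event $\mathcal G=\{\|\xi\|\le\ell^{-2}\}$ fails with probability at most $(C/\ell)^{2\ell}$.

### A.2 Proof of Theorem 1

By Bernstein's inequalities and a union bound, with probability tending to one,
$$|\xi_u|\le C\{(\mu_u^*\ell)^{1/2}+(1+1/\epsilon)\ell\}\quad\text{for all }u.\tag{A.8}$$
Suppose that (A.8) and $\mathcal G$ hold. Then $\mu^*$ satisfies the inequalities of Step 2, so that step is feasible. Every admissible $z^\circ$ has $\|z^\circ-\mu^*\|\le C/\ell$, because $\tau\le\Lambda$. By Lemma 1, Step 3 returns $\Phi(z^\circ)$. The ball $\mathbb B_r$ is convex, so Step 4 returns $\hat m=\Phi(\tilde z)$. In particular $\|\hat m-m^*\|=O_p(\rho)$, which gives the statement about $T$.

For $k=1,2$, consider
$$\frac1{m_u}\sum_{e\ni u}c_k(p_e(m))=1+\sum_{e\ni u}\frac{f_{k,e}(m)}{m_u}.$$
The proof of (A.3) shows that $f_{k,e}/m_u$ is holomorphic and bounded by $Cq_e/\bar m_u$. So the displayed function is bounded on $\|m-m^*\|\le c_0$. At $m^*$ it is at least $c$. By Schwarz's lemma, its values at $\hat m$ and $m^*$ have ratio $1+O(\|\hat m-m^*\|)$, uniformly in $u$. The case $k=1$ gives the statement about $\hat m_u$, and then $k=2$ gives that about $\hat v_u$. The last assertion follows from (A.8). ∎

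### A.3 The bias operator

Put $\delta=r/(2J+2)$ and $\eta=J^2\rho\le2/\ell$. For $F$ holomorphic on $\mathbb B_R$, let
$$|F|_R=\sup_{x\in\mathbb B_R}|F(x)|,\qquad |F|_R'=\sup_{x\in\mathbb B_R}\ \sup_{y\ne0}\frac{|\partial_yF(x)|}{N(y)}.$$

**Lemma 3.** *If $\delta<R\le r$, then $|\mathcal BF|_{R-\delta}\le C\eta^2|F|_R$ and $|\mathcal BF|'_{R-\delta}\le C\eta^2|F|'_R$.*

*Proof.* **Step 1: norms on differential operators.** We work in the commutative algebra of constant-coefficient operators on $\mathcal H$, discarding terms of order above $J$. Put $t=J/\delta\le CJ^2$. Taking infima over representations $A=\sum g\,\partial_{y_1}\cdots\partial_{y_k}$ with scalar coefficients $g$, define
$$\langle A\rangle=\inf\sum|g|\prod_{j=1}^k(t\|y_j\|),\qquad \langle A\rangle_N=\inf\sum|g|\,N(y_1)\prod_{j=2}^k(t\|y_j\|).$$
The second is defined when $A$ has no constant term. Then $\langle AA'\rangle\le\langle A\rangle\langle A'\rangle$ and $\langle AA'\rangle_N\le\langle A\rangle_N\langle A'\rangle$. Cauchy's estimate on the polydisc with radii $\delta/(k\|y_j\|)$ gives, for $x\in\mathbb B_{R-\delta}$,
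$$|AF(x)|\le\langle A\rangle|F|_R,\qquad |AF(x)|\le\langle A\rangle_N|F|_R'.\tag{A.9}$$

Let a dot denote differentiation of coefficients in direction $y$. We will prove that, on $\mathbb B_r$,
$$\langle\mathcal L\rangle\le C\eta^2,\qquad \langle\dot{\mathcal L}\rangle_N\le C\eta^2N(y).\tag{A.10}$$
The lemma then follows from (A.9), the bound $\langle e^{\mathcal L}-1\rangle\le e^{\langle\mathcal L\rangle}-1$, and the identity
$$\partial_y(\mathcal BF)=\mathcal B(\partial_yF)+\dot{\mathcal L}e^{\mathcal L}F.$$

**Step 2: sums of powers.** Let $2\le k\le J$. If $|g_e|\le q_e$ and $|g_u|\le(\bar m_u^{1/2}+1/\epsilon)^k$, then
$$\Big\langle\sum_eg_e\partial_e^k+\sum_ug_u\partial_u^k\Big\rangle\le(C\eta)^k.\tag{A.11}$$
To see this, fix a constant $C_0\ge\max(1,\max_eq_e)$. Independently for each pair, let $R_e$ be a $k$th root of $C_0g_e/|g_e|$ with probability $|g_e|/C_0$, and zero otherwise. Let $R_u$ be a $k$th root of $g_u$. For each index $e$ or $u$, independently draw $k$ signs $\chi^{(1)},\dots,\chi^{(k)}$, uniformly subject to their product being one. Set
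$$X^{(j)}=\sum_e\chi_e^{(j)}R_eb_e+\sum_u\chi_u^{(j)}R_u\Pi\mathbf 1_u.$$
The product of a nonempty proper subset of the $k$ signs has mean zero. Therefore the operator in (A.11) equals $\mathbb E\,\partial_{X^{(1)}}\cdots\partial_{X^{(k)}}$. Each $X^{(j)}$ satisfies the assumptions of Lemma 2, and Hölder's inequality gives (A.11).

**Step 3: the first bound in (A.10).** Write $m=\Phi(x)$ and $c_k(p_e)=o_e+f_{k,e}$. Let $U_\pm$ be the sums of $m_u(e^{\partial_u}-1)$ over the two sides. For $e=\{u,w\}$ we have $\partial_e=\partial_u+\partial_w$, so the product form of $o_e$ gives
$$\mathcal L=\sum_{k=2}^J\frac1{k!}\sum_ef_{k,e}\partial_e^k+\sum_um_u(e^{\partial_u}-1-\partial_u)+\sum_{k=2}^J\frac{c_k^\zeta}{k!}\sum_u\partial_u^k+\frac{U_+U_-}{T(m)}.\tag{A.12}$$
By (2) and Cauchy's estimate, $|c_k^\zeta|\le k!\,C^k(1+1/\epsilon)^k$. Also $|m_u|\le C\bar m_u^{k/2}$ for $k\ge2$. By (A.3) and (A.11), each of the first three terms of (A.12) has norm at most $\sum_{k\ge2}(C\eta)^k\le C\eta^2$.

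The first-order part of $U_\pm$ is the derivative along the projection of one side of $m$. By (A.1), this vector has norm at most $C\{1+M/(n\Lambda)\}\le C\sqrt M/\Lambda$. The rest of $U_\pm$ has norm $O(\eta^2)$ by (A.11). Hence
$$\langle U_\pm\rangle\le Ct\sqrt M/\Lambda.$$
The last term of (A.12) thus has norm at most $Ct^2/\Lambda^2\le C\eta^2$.

**Step 4: the second bound in (A.10).** By (A.6), $N(\dot m)\le CN(y)$. Moreover,
$$\|b_e\|+\|\Pi\mathbf 1_u\|\le C/\Lambda,\qquad N(\Pi\mathbf 1_u)\le1\{u=a\}+3\gamma.$$
By (A.3), (A.4) and the triangle inequality, the derivatives of the first two terms of (A.12) have $\langle\cdot\rangle_N$-norm at most $C(t/\Lambda)N(y)$. The third term is constant. For the fourth, the same bounds and (A.1) give
$$\langle\dot U_\pm\rangle_N\le CN(y),\qquad \langle U_+\rangle_N\le C\gamma(M+n\Lambda)\le C\gamma M^{3/2},\qquad |T(\dot m)|\le CN(y)/\gamma.$$
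Its derivative therefore has $\langle\cdot\rangle_N$-norm at most
$$C\Big\{\frac{N(y)}M+\frac{N(y)}\gamma\cdot\frac{\gamma M^{3/2}}{M^2}\Big\}\frac{t\sqrt M}\Lambda\le C\frac t\Lambda N(y).$$
Since $1/\Lambda\le\rho^2$, we have $t/\Lambda\le C\eta^2$. This proves (A.10). ∎

### A.4 Proof of Theorem 2

We keep $J$ general. Take $F=\Phi_a$ and $\gamma=\gamma_a$. By Lemma 1, $|F|_r\le C\bar m_a$ and $|F|_r'\le C$. Define
$$\check F=\sum_{j=0}^J(-\mathcal B)^jF,\qquad H(x)=\check F(\mu^*+x)-m_a^*-\frac{m_a^*}{v_a}x_a.$$
With probability tending to one, $\check m_a=\check F(\tilde z)$. Repeated use of Lemma 3 gives
$$|\mathcal B^jF|_{r/2}\le C\bar m_a(C\eta^2)^j,\qquad |\mathcal B^jF|'_{r/2}\le C(C\eta^2)^j,\qquad j\le J+1.\tag{A.13}$$
In particular $|H(x)|\le C\bar m_a$ for $\|x\|<r/2$.

**The mean.** Let $H_J$ be the Taylor polynomial of $H$ at zero of degree $J$. The relation between moments and cumulants gives
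$$[\exp\mathcal L(\mu^*)]_J=\sum_{k=0}^J\mathbb E\,\partial_\xi^k/k!.$$
Consequently
$$\mathbb EH_J(\xi)=(1+\mathcal B)\check F(\mu^*)-m_a^*=(-1)^J\mathcal B^{J+1}F(\mu^*).$$
On $\mathcal G$, Cauchy's estimates give $|H(\xi)-H_J(\xi)|\le C\bar m_a(2\|\xi\|/r)^{J+1}$. Together with Lemma 2, they also give $\mathbb E|H_J(\xi)|^2\le C\bar m_a^2$, so $\mathbb E|H_J(\xi)|1_{\mathcal G^c}$ is negligible. By Lemma 2 and (A.13), up to a negligible term,
$$|\mathbb EH(\xi)1_{\mathcal G}|\le\bar m_a(C\eta)^{J+1}.$$

**The variance.** For $\|x\|\le\ell^{-2}$, the bounds (A.5), (A.6) and (A.13) yield
$$|\partial_yH(x)|\le C\ell^{-2}|y_a|+C\gamma_a\|y\|_1.$$
The Efron–Stein inequality [Boucheron, Lugosi and Massart (2013), Theorem 3.1] bounds a variance by half the sum of the expected squared changes caused by resampling each independent input. Apply it to $H(\xi)1_{\mathcal G}$, with inputs $a_e$ and $\zeta_u$. Outcomes for which the original or the resampled vector lies outside $\mathcal G$ contribute a negligible amount. For the other outcomes, integrate the last display along the segment between the two vectors. Up to a negligible term, this gives
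$$\operatorname{Var}\{H(\xi)1_{\mathcal G}\}\le C\ell^{-4}(v_a+\sigma^2)+C\gamma_a^2(M+n\sigma^2).$$
Using $n/M^2=1/(\Lambda^2\Delta)$, $m_a^*\le\Delta$, (A.1) and (C2),
$$\gamma_a^2(M+n\sigma^2)\le C\Big(1+\frac{v_a}\Lambda+\frac{v_a\sigma^2}{\Lambda^2}+\frac{\sigma^2}\Delta+\frac{\sigma^2}n\Big)\le C+C\ell^{-4}(v_a+\sigma^2).$$

**The expansion.** The difference $\tilde z_a-z_a$ is centered with variance $\sigma^2/(2n)$. Dividing the preceding bounds by $m_a^*$, we obtain
$$\frac{\check m_a}{m_a^*}=1+W_a+O_p\Big\{\frac1{v_a}+\frac{s_a}{\ell^2}+\Big(1+\frac\Lambda{v_a}\Big)(C\eta)^{J+1}\Big\}.$$
Now repeat the argument with $F=T\circ\Phi$, $\gamma=1$ and $H(x)=\check F(\mu^*+x)-M$. Here $|F|_r\le CM$ and $|\partial_yH|\le C\|y\|_1$. Therefore
$$\frac{T(\check m)}M-1=O_p\Big\{\frac{(M+n\sigma^2)^{1/2}}M+(C\eta)^{J+1}\Big\}=O_p\{\ell^{-4}\Delta^{-1/2}+(C\eta)^{J+1}\}.$$
We have $1/v_a\le s_a^2$ and $\Delta^{-1/2}\le s_a$. For $J=\ell$, the term $(C\eta)^{J+1}$ is negligible. Since $W_a=O_p(s_a)$ and $s_a\to0$, taking logarithms proves (i). The same two displays give Remark 4.

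**The limit law.** Any two degrees share at most one edge. Removing the shared edges from a fixed number of degrees makes them independent and changes each by $O(1)$. Since $v_u\to\infty$, Lyapunov's theorem shows that the variables $(d_u-\mu_u^*)/\sqrt{v_u}$ converge to independent standard normals.

The noises are independent of the degrees and of each other. If $\pi_u=0$, the standardized noise term tends to zero in probability. If $\pi_u>0$, then $\sigma\to\infty$, and by (2) the characteristic function of $\zeta_u/\sigma$ tends to $(1+s^2/2)^{-1}$. This proves (ii). Part (iii) is the case $\pi_u=0$, combined with (i). ∎

### A.5 Proof of Theorem 3

The derivative of the logistic function changes by at most a factor $3$ over an interval of length $t\le1$. So the Kullback–Leibler divergence between the two graph laws is at most $3t^2v_u/2$. By Pinsker's inequality, the two laws of $\hat\psi$ are within total variation distance $t\sqrt{v_u}$.

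The two graphs can also be coupled to differ in at most $3tv_u$ edges on average. Changing one edge moves the output law by at most $1-e^{-\epsilon}\le\epsilon$ in total variation. Hence the distance is also at most $3\epsilon tv_u$.

By (2), $t\le\frac16\max\{v_u^{-1/2},(\epsilon v_u)^{-1}\}$, so one of the two bounds is at most $1/2$. The two values of $\psi_{uw}$ differ by $t$. The two error probabilities therefore sum to at least $1/2$. ∎

### A.6 Proof of Theorem 4

Put $s_0=n^{-1/2}+(\epsilon n)^{-1}$. Since $cne^{-2L}\le v_u\le n/4$, we have $cs_0\le s_u\le Ce^{2L}s_0\to0$.

Let $V=\operatorname{Cov}(d)$. Its range is $\mathcal H$, and we write $V^+$ for its pseudoinverse. Changing signs on one side turns $V$ into a weighted Laplacian $\tilde V$ of the complete bipartite graph minus a perfect matching. The unweighted graph has spectral gap $n-2$. So the smallest positive eigenvalue of $V$ is at least $\lambda=(n-2)e^{-2L}/4$.

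The matrix $e^{-s\tilde V}$ is stochastic, and each of its rows is within $\ell_1$-distance $\min(2,\sqrt{2n}\,e^{-\lambda s})$ of the uniform vector. Integrating over $s\ge0$ gives $\|V^+\|_{\infty\to\infty}\le C\ell/\lambda$. A bound of the same order appears in Han, Luo and Xu (2026, Lemma 2).

In each coordinate of $V^+\xi$, the edge terms have total variance at most $1/\lambda$ and coefficients at most $2/\lambda$. The coefficients of the noise have Euclidean norm at most $1/\lambda$. Bernstein's inequalities give $\|V^+\xi\|_\infty=O_p(\rho')$, where
$$\rho'=(\ell/\lambda)^{1/2}+(1+1/\epsilon)\ell/\lambda\le C\ell e^{2L}s_0.$$

For the increment $h$ of $(\alpha,\beta)$, the equations $\mu(m)=\tilde z$ read $Vh+R(h)=\xi$. Here $R(h)\in\mathcal H$, $R(0)=0$ and
$$\|R(h)-R(h')\|_\infty\le Cn(\|h\|_\infty+\|h'\|_\infty)\|h-h'\|_\infty.$$
Since $\ell e^{2L}\rho'\to0$, the map $h\mapsto V^+\{\xi-R(h)\}$ is, with probability tending to one, a contraction of the ball of radius $2\|V^+\xi\|_\infty$. Its fixed point gives a positive solution, which Algorithm 1 returns, and it has the stated error rate. Furthermore,
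$$\|h-V^+\xi\|_\infty=O_p(\ell e^{2L}\rho'^2)=O_p(\ell^3e^{6L}s_0^2)=o_p(s_0).$$

With $P$ as in Lemma 1, we have $(V^+\xi)_u=\xi_u/v_u-(PV^+\xi)_u$. Row $u$ of $P$ has squared Euclidean norm at most $1/v_u$, and $\operatorname{Cov}(V^+\xi)=V^++\sigma^2(V^+)^2$. Hence
$$\operatorname{Var}(PV^+\xi)_u\le(1/\lambda+\sigma^2/\lambda^2)/v_u=o(s_u^2).$$
Also $\xi_u/v_u-W_u$ has variance at most $s_u^2/(2n)$. Thus $h_u=W_u+o_p(s_u)$, which gives (3). The proof of Theorem 2(ii) used only $s_u\to0$. ∎

## References

Acharya, J., Sun, Z. and Zhang, H. (2021). Differentially private Assouad, Fano, and Le Cam. *Algorithmic Learning Theory*.

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Chang, J., Hu, Q., Kolaczyk, E. D., Yao, Q. and Yi, F. (2024). Edge differentially private estimation in the $\beta$-model via jittering and method of moments. *Ann. Statist.* 52.

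Chung, F. and Lu, L. (2002). The average distances in random graphs with given expected degrees. *Proc. Natl. Acad. Sci.* 99.

Dwork, C., McSherry, F., Nissim, K. and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. *Theory of Cryptography*.

Feng, Q., Jin, J., Tian, Y. and Yan, T. (2026). Subgraph counting estimation for the $\beta$-model in sparse networks. arXiv:2607.05273.

Hall, P. and Martin, M. A. (1988). On bootstrap resampling and iteration. *Biometrika* 75.

Han, R., Luo, Y. and Xu, Y. (2026). Bradley–Terry model under general comparison graphs. arXiv:2610.06237.

Hay, M., Li, C., Miklau, G. and Jensen, D. (2009). Accurate estimation of the degree distribution of private networks. *IEEE International Conference on Data Mining*.

Jiao, J. and Han, Y. (2020). Bias correction with jackknife, bootstrap, and Taylor series. *IEEE Trans. Inform. Theory* 66.

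Karwa, V. and Slavković, A. (2016). Inference using noisy degrees: differentially private $\beta$-model and synthetic graphs. *Ann. Statist.* 44.

Koltchinskii, V. and Zhilova, M. (2021). Efficient estimation of smooth functionals in Gaussian shift models. *Ann. Inst. H. Poincaré Probab. Statist.* 57.

Luo, J., Qin, H. and Xu, Z. (2023). Differential privacy statistical inference for a directed graph network model with covariates. arXiv:2312.04903.

Mandal, B. and Nandy, S. (2026). Privacy utility trade offs for parameter estimation in degree heterogeneous higher order networks. arXiv:2602.03948.

Pan, L., Hu, J. and Li, P. (2022). Differentially private estimation in a class of directed network models. arXiv:2201.09648.

Perry, P. O. and Wolfe, P. J. (2012). Null models for network data. arXiv:1201.5871.

Sun, X., Yan, T. and Jiang, B. (2025). Inference in the $p_0$ model for directed networks under local differential privacy. arXiv:2512.21700.

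Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, Q., Zhang, X., Luo, J., Ouyang, Y. and Wang, Q. (2020). Weighted directed networks with a differentially private bi-degree sequence. arXiv:2003.11373.

Yan, T. (2021). Directed networks with a differentially private bi-degree sequence. *Statist. Sinica* 31. arXiv:1705.01715.

Yan, T., Leng, C. and Zhu, J. (2016). Asymptotics in directed exponential random graph models with an increasing bi-degree sequence. *Ann. Statist.* 44.
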